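# Federated Learning with a Weight-Based Proximal Term: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nguyen, Sharma, Vu, Chatzinotas and Ottersten stated a convergence bound for a federated learning (FL) algorithm with a weight-based proximal term and user sampling with replacement. We show that this bound, their Theorem 1, is false, already for two users with scalar quadratic losses. We then give a short proof of a corrected bound under the same assumptions: convex smooth local losses, and stochastic gradients with bounded second moment along the iterates. The proof follows the conditional mean of one random user's model and needs a single elementary lemma. With harmonically decaying learning rates, the expected loss gap after $G$ rounds is $\mathcal O(1/\ln G)$. It is $\mathcal O(1/G)$ if the global loss is also strongly convex and the decay constant is small enough. Neither order can be improved in general.**

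***Index Terms*—Convergence analysis, counterexample, federated learning, partial participation, proximal term.**

## I. Introduction

In wireless Internet-of-Things networks, FL lets many user equipments (UEs) train a common model through a base station (BS) while keeping their data. Bandwidth is scarce, so only a few UEs take part in each round, and each makes several local updates before reporting.

Nguyen *et al.* [1] proposed an algorithm of this kind in which UE $k$ adds a proximal term of weight $\mu p_k$ to its loss. In the notation of Table I, their main theorem [1, Theorem 1] asserts that

$$
\mathbb E\{F(\mathbf w_G)\}-F(\mathbf w^*)\le\frac\Gamma2\left(\frac{L^2\lambda_0^2\delta}{K_G(1+aG)^2}+\varepsilon_0\prod_{i=0}^{G-1}\Big(1-\frac{2\lambda_0\mu\Gamma}{(\mu+\Gamma)(1+ai)}\Big)\right)\tag{1}
$$

whenever Assumptions 1–3 below hold, $a>0$, $\lambda_g\le\lambda_0/(1+ag)$ and $\lambda_0\le2/(\mu+\Gamma)$.

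**This assertion is false, so it cannot be proved at its stated strength.** This paper disproves it and proves a replacement.

### A. Review of Related Literature

The algorithm of [1] descends from FedAvg [2] and FedProx [3]. The result closest to ours is that of Li *et al.* [4], who obtained an $\mathcal O(1/G)$ rate for FedAvg with the same sampling scheme and strongly convex local losses. Following Stich [5], they track a virtual average of all local models. Their proof has five lemmas, covering one-step progress, gradient noise, disagreement between UEs, unbiasedness of sampling and sampling variance.

Karimireddy *et al.* [6] and Qu *et al.* [7] showed that the leading error of FedAvg decreases with the number of sampled UEs. Buttaci and Calafiore [8] treated proximal local stochastic gradient steps under full participation, with learning rate $1/(2L\Gamma)$ in the strongly convex case. The analyses in [6] and, for nonconvex losses, [9] avoid the bounded second moment assumption, but need a separate drift estimate and learning rates of order at most $1/(L\Gamma)$.

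Our argument borrows three ideas. Glasgow *et al.* [10] compare the mean of a stochastic trajectory with gradient descent. Wang *et al.* [11] split a FedAvg round into its mean and its variance. Dalalyan and Karagulyan [12] use root-mean-square recursions for Langevin algorithms in which bias adds linearly and noise adds in squares. Neither these ideas nor the order $1/G$ is new here.

### B. Motivation and Main Contributions

We ask: *what do the assumptions of [1] actually imply, and how little is needed to prove it?* The contributions are as follows.

- We prove a corrected bound under the assumptions of [1] (Theorem 1). It covers any number of local updates, any numbers of sampled UEs, and all learning rates allowed in [1].
- The proof averages over the choice of UE and its data before taking any norm. A round then becomes $L$ perturbed gradient steps on the global loss. Unlike the proof in [4], it needs no virtual average of the UEs' trajectories, no heterogeneity constant and no separate treatment of gradient noise. Its only lemma is the classical contraction property of a gradient step, which we also prove.
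- We show that (1) fails for three separate reasons, each matching one change made in Theorem 1 (Propositions 1 and 3). For a $\mu$-strongly convex global loss, harmonic decay and $\varepsilon_0>0$, we determine the parameters for which (1) is always true for sufficiently large $G$ (Proposition 2).

### C. Paper Organization and Mathematical Notation

Section II describes the model and the algorithm. Section III states the corrected bound, Section IV gives the counterexamples, and Section V concludes. Longer proofs are in the appendices, and Table I lists the notation.

**TABLE I: Main Notation**

| Symbol | Meaning |
|---|---|
| $G$, $L$ | Number of global rounds; local updates per round |
| $K_g$, $\lambda_g$ | Number of sampled UEs and learning rate in round $g$ |
| $\mathbf w_g$, $\mathbf w^k_{g,\ell}$ | Global model; model of UE $k$ after $\ell$ local updates |
| $F$, $\mathbf w^*$ | Global loss; a minimizer of it |
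| $\varepsilon_0$ | $\lVert\mathbf w_0-\mathbf w^*\rVert^2$ |
| $\Delta_g$ | $\mathbb E\{F(\mathbf w_g)\}-F(\mathbf w^*)$ |
| $\mu$, $p_k$ | Proximal parameter; weight of UE $k$ |
| $\Gamma$, $\delta$ | Smoothness constant; second moment bound |
| $m$ | Strong convexity modulus of $F$, possibly $0$ |
| $\mathbb E_g$ | Conditional expectation given $\mathbf w_g$ |
| $\lVert X\rVert_{\rm rms}$ | $(\mathbb E\{\lVert X\rVert^2\})^{1/2}$ |

## II. Preliminaries and Definitions

### A. Network Model and Loss Function

There are finitely many UEs. UE $k$ holds a finite data set $\mathcal D_k$, which is a fraction $p_k$ of all the data. Its loss $F_k:\mathbb R^d\to\mathbb R$ is the average of differentiable sample losses $F_k(\cdot,\xi)$ over $\xi\in\mathcal D_k$. The global loss $F\triangleq\sum_kp_kF_k$ is assumed to have a minimizer $\mathbf w^*$.

In round $g$, UE $k$ works with the modified loss

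$$
F_k'(\mathbf w)\triangleq F_k(\mathbf w)+\frac{\mu p_k}{2}\|\mathbf w-\mathbf w_g\|^2,\qquad\mu>0,\tag{2}
$$

and $F_k'(\cdot,\xi)$ is defined in the same way.

### B. Review of the FL Algorithm

The initial model $\mathbf w_0$ and the sequences $K_g\ge1$ and $\lambda_g\ge0$ are deterministic. Round $g$ of [1, Algorithm 1] has three steps.

1. The BS makes $K_g$ independent draws of a UE, each with distribution $(p_k)$.
2. For each draw $k$, the UE starts at $\mathbf w^k_{g,0}=\mathbf w_g$ and computes
$$
\mathbf w^k_{g,\ell+1}=\mathbf w^k_{g,\ell}-\lambda_g\nabla F_k'(\mathbf w^k_{g,\ell},\xi^k_{g,\ell}),\qquad0\le\ell<L,\tag{3}
$$
using fresh independent uniform samples $\xi^k_{g,\ell}\in\mathcal D_k$.
3. The BS takes $\mathbf w_{g+1}$ to be the average of the $K_g$ results.

A UE drawn twice thus performs two independent runs. Remark 2 covers the variant in which it reports the same run twice.

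## III. Convergence Analysis

### A. Assumptions

The following are the assumptions of [1].

**Assumption 1.** *Each $F_k'$ is $\Gamma$-smooth: for all $\mathbf x,\mathbf y$,*
$$F_k'(\mathbf y)\le F_k'(\mathbf x)+\langle\nabla F_k'(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac\Gamma2\|\mathbf y-\mathbf x\|^2.$$

**Assumption 2.** *Each $F_k$ is convex. Equivalently, each $F_k'$ is $\mu p_k$-strongly convex.*

**Assumption 3.** *There is $\delta>0$ such that $\mathbb E\{\|\nabla F_k'(\mathbf w^k_{g,\ell},\xi^k_{g,\ell})\|^2\}\le\delta$ for all $k,g,\ell$.*

Assumption 3 concerns the iterates, as in [1, Eq. (10)] and [4]. Imposing it at every point of $\mathbb R^d$ would make the assumptions contradictory, because a strongly convex function has an unbounded gradient.

Assumptions 1 and 2 imply that $F$ is convex and $\Gamma$-smooth. We let $m\in[0,\Gamma]$ be any number such that $F$ is $m$-strongly convex, meaning that $F-\frac m2\|\cdot\|^2$ is convex. This is not an extra assumption, since $m=0$ is allowed.

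### B. Main Results

**Lemma 1.** *Let $f$ be $\Gamma$-smooth and $m$-strongly convex, with $0\le m\le\Gamma$. Then $\nabla f$ is $\Gamma$-Lipschitz. For $0\le\lambda\le2/(m+\Gamma)$, the map $\mathbf w\mapsto\mathbf w-\lambda\nabla f(\mathbf w)$ is $(1-m\lambda)$-Lipschitz.*

*Proof:* This is classical. Appendix A gives the argument. ■

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $F$ is $m$-strongly convex with $m\ge0$, and $\lambda_g\le2/(m+\Gamma)$ for all $g$. Put $P_{g,G}\triangleq\prod_{i=g}^{G-1}(1-m\lambda_i)^L$, with $P_{G,G}=1$. Then, for every $G\ge0$,*

$$
\Delta_G\le\frac\Gamma2\,\mathbb E\{\|\mathbf w_G-\mathbf w^*\|^2\}\le\frac\Gamma2\,(A_G+B_G)^2,\tag{4}
$$

*where*

$$
A_G\triangleq\Big(P_{0,G}^2\,\varepsilon_0+\sum_{g=0}^{G-1}P_{g+1,G}^2\frac{L^2\lambda_g^2\delta}{K_g}\Big)^{1/2},\qquad
B_G\triangleq\Gamma L(L-1)\sqrt\delta\sum_{g=0}^{G-1}P_{g+1,G}\,\lambda_g^2 .
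$$

*Proof:* The mean local model performs gradient descent on $F$ up to a small error, and the BS estimates this mean from $K_g$ independent copies. The complete proof is in Appendix B. ■

**Corollary 1.** *In Theorem 1, let $\lambda_g=\lambda_0/(1+ag)$ with $a,\lambda_0>0$, and put $\beta\triangleq Lm\lambda_0/a$.*

*(i) If $\beta\ge1$, then*

$$
\Delta_G\le\frac{\Gamma}{(1+aG)^2}\left[\varepsilon_0+(1+a)^2L^2\lambda_0^2\delta\left(\sum_{g<G}\frac1{K_g}+\Gamma^2(L-1)^2\Big(\sum_{g<G}\lambda_g\Big)^2\right)\right].\tag{5}
$$

*For $K_g\equiv K$, this is $\mathcal O\big(1/(KG)+(\ln G)^2/G^2\big)$.*

*(ii) If $\beta>0$, then $\Delta_G=\mathcal O(G^{-\gamma})$ whenever $0<\gamma<\min\{1,2\beta\}$.*

*(iii) In all cases, including $m=0$, $\Delta_G=\mathcal O(1/\ln G)$, with a constant depending only on $\Gamma,L,\delta,\lambda_0,a,\varepsilon_0$.*

*Proof:* See Appendix C. ■

**Corollary 2.** *In Theorem 1, let $m>0$, $\lambda_g\equiv\lambda>0$ and $K_g\equiv K$. With $q\triangleq(1-m\lambda)^L$,*

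$$
\Delta_G\le\frac\Gamma2\left(\sqrt{q^{2G}\varepsilon_0+\frac{L^2\lambda^2\delta}{K(1-q^2)}}+\frac{\Gamma L(L-1)\lambda^2\sqrt\delta}{1-q}\right)^2.\tag{6}
$$

*Proof:* Bound the sums in $A_G$ and $B_G$ by infinite geometric series. ■

**Remark 1.** *We may always choose $m\le\mu$, so Theorem 1 covers all learning rates allowed in [1]. It differs from (1) in three ways:*

- *The variance of every round appears, rather than only that of the last.*
- *The contraction is governed by the curvature $m$, rather than the proximal parameter $\mu$.*
- *There is a drift term $B_G$, which vanishes when $L=1$.*

*If $F$ is $\mu$-strongly convex, nothing is lost in the contraction factor. Indeed, $(1-\mu\lambda)^2\le1-2\lambda\mu\Gamma/(\mu+\Gamma)$ for $0\le\lambda\le2/(\mu+\Gamma)$. Hence, for $m=\mu$ and $\lambda_g=\lambda_0/(1+ag)$, the factor $P_{0,G}^2$ is at most the $L$-th power of the product in (1).*

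**Remark 2.** *Suppose that a UE drawn several times reports one run repeatedly. The conditional mean of $\mathbf w_{g+1}$ is unchanged. Given $\mathbf w_g$, runs of different UEs are independent, so the covariance of two distinct reports has trace*
$$\sum_kp_k^2\,\mathbb E_g\|\mathbf w^k_{g,L}-\mathbb E_g\mathbf w^k_{g,L}\|^2\le\sum_kp_k^2\,\mathbb E_g\|\mathbf w^k_{g,L}-\mathbf w_g\|^2.$$
*By (3) and Assumption 3, its expectation is at most $L^2\lambda_g^2\delta\sum_kp_k^2$. Only the variance term in (B.4) changes. All our upper bounds therefore hold with $1/K_g$ replaced by $1/K_g+(1-1/K_g)\sum_kp_k^2$, which is at most $1$.*

## IV. Counterexamples and Tightness

In all examples $d=1$, and each UE holds one sample with loss $\frac{h_k}2(w-z_k)^2$. The two conventions for repeated draws then coincide.

If $\lambda_g(h_k+\mu p_k)\le1$, update (3) is a convex combination of $w^k_{g,\ell}$, $z_k$ and $w_g$. This condition holds in every example. All iterates therefore stay in the convex hull of $w_0$ and the $z_k$, and Assumption 3 holds on every sample path. Unless stated otherwise, $\lambda_g=\lambda_0/(1+ag)$.

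### A. Accumulation of Sampling Errors

**Proposition 1.** *Under the hypotheses of [1, Theorem 1], inequality (1) can fail for every $G\ge5$, even if every $F_k$ is $\mu$-strongly convex.*

*Proof:* Take two UEs of equal weight with losses $\frac12(w-1)^2$ and $\frac12(w+1)^2$. Set

$$\mu=1,\quad\Gamma=\tfrac32,\quad L=K_g=1,\quad\lambda_0=a=\tfrac12,\quad w_0=w^*=0 .$$

Then $\lambda_g=1/(g+2)$ and $\lambda_0\le2/(\mu+\Gamma)$. The iterates lie in $[-1,1]$ and the proximal gradient vanishes at $w_g$, so $\delta=4$ is valid.

The update reads $(g+2)w_{g+1}=(g+1)w_g+s_g$, where the $s_g$ are independent uniform signs. Hence $w_G=(s_0+\dots+s_{G-1})/(G+1)$. Since $F(w)-F(w^*)=w^2/2$,

$$
\Delta_G=\frac{G}{2(G+1)^2},\qquad\text{whereas (1) asserts}\qquad\Delta_G\le\frac3{(G+2)^2}.\tag{7}
$$

The assertion fails at $G=5$, because $5/72>3/49$, and evidently for all $G\ge6$. ■

The ratio of the two quantities in (7) tends to infinity, so no constant factor repairs (1). On the same example, the right side of (4) with $m=1$ equals $3G/(G+1)^2$, exactly six times the true gap.

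**Proposition 2.** *Fix $0<\mu<\Gamma$, $0<\lambda_0\le2/(\mu+\Gamma)$, $a>0$, $L\ge1$ and $K_g\equiv K$. Put $\beta=L\mu\lambda_0/a$ and $c\triangleq\frac{2\lambda_0\mu\Gamma}{a(\mu+\Gamma)}$.*

*(i) There are $\mu$-strongly convex local losses such that, for every $w_0$, Assumptions 1–3 hold for some $\delta$, and*

$$
\Delta_G\ge\frac{\mu\beta^24^{-\beta}+o(1)}{2KG},\tag{8}
$$

*where the $o(1)$ term does not depend on $w_0$. For these losses, (1) fails for all large $G$ if $\varepsilon_0=0$, if $c>1$, or if $c=1$ and $\varepsilon_0$ is small enough.*

*(ii) If $c<1$, then on every instance satisfying Assumptions 1–3 with $F$ $\mu$-strongly convex and $\varepsilon_0>0$, inequality (1) holds for all sufficiently large $G$.*

*Proof:* See Appendix D. ■

### B. Curvature and Local Drift

**Proposition 3.** *The following instances satisfy Assumptions 1–3 with $\mu=1$.*

*(i) Let $\Gamma=2$, $L=K_g=\delta=\varepsilon_0=1$ and $\lambda_0=a=\frac12$. For every $G\ge1$ there is an instance without randomness for which $\Delta_G\ge1/(16\ln(G+1))$, while the right side of (1) is at most $2/(G+1)$.*

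*(ii) Let $\Gamma=4$, $L=2$, $\delta=16$, $\varepsilon_0=0$ and $0<\lambda_0\le\frac25$, with constant or harmonically decaying learning rates. For every $K_g\equiv K$ there is an instance with $1$-strongly convex local losses for which $\Delta_1\ge3\lambda_0^4/16$, while the right side of (1) is at most $128\lambda_0^2/K$.*

*Proof:* See Appendix E. ■

Part (i) shows that the proximal parameter cannot stand in for curvature, and that the uniform order in Corollary 1(iii) cannot be improved. Part (ii) shows that a drift term independent of $K$ is necessary, as is already known for FedAvg [4], [6]. With $\lambda_g\equiv\frac25$ and $K$ large, it also refutes [1, Corollary 1].

**Remark 3.** *These failures can be traced to two steps of [1, Appendix B]. Equation (B.4) there starts a round from the average over all UEs, although the algorithm starts from the sampled average. This discards the sampling errors of earlier rounds. Equation (B.5) there treats an average of stochastic gradients, taken at different points, as the exact gradient of a $\mu$-strongly convex function minimized at $\mathbf w^*$.*

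## V. Conclusion

The convergence bound of [1] is false, but its qualitative conclusion survives. Under Assumptions 1–3 and $\lambda_g=\lambda_0/(1+ag)$ with $a>0$ and $0<\lambda_0\le2/\Gamma$, the expected loss converges to its minimum. The corrected bound follows from one contraction estimate and the variance formula for a sample mean. Like [1], it relies on Assumption 3, and it does not distinguish gradient noise from data heterogeneity as finer analyses such as [6] do.

## Appendix A: Proof of Lemma 1

If $f$ is twice continuously differentiable, the eigenvalues of $\nabla^2f$ lie in $[m,\Gamma]$. Those of $\mathbf I-\lambda\nabla^2f$ then lie in $[1-\lambda\Gamma,1-\lambda m]$. They have absolute value at most $1-\lambda m$, because $\lambda(m+\Gamma)\le2$. Both claims follow by integrating along segments.

In general, convolve $f$ with a smooth probability density of compact support. This preserves both hypotheses. A differentiable convex function has a continuous gradient, so the smoothed gradients converge pointwise to $\nabla f$ as the support shrinks to the origin. The Lipschitz bounds pass to the limit. ■

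## Appendix B: Proof of Theorem 1

All random variables below take finitely many values. We use the facts that $\|\cdot\|_{\rm rms}$ is a norm and that $\mathbb E_g$ does not increase it.

Fix $g$, and write $\lambda=\lambda_g$ and $r_g\triangleq\|\mathbf w_g-\mathbf w^*\|_{\rm rms}$. Let $k$ be the first UE drawn in round $g$, and let $\mathbf x_0=\mathbf w_g,\mathbf x_1,\dots,\mathbf x_L$ be its local models. Put $\mathbf u_\ell\triangleq\mathbb E_g\mathbf x_\ell$, where the average is over both $k$ and its samples. By (3) and Assumption 3,

$$
\|\mathbf u_\ell-\mathbf w_g\|_{\rm rms}\le\|\mathbf x_\ell-\mathbf w_g\|_{\rm rms}\le\ell\lambda\sqrt\delta.\tag{B.1}
$$

*The mean.* The proximal gradient vanishes at $\mathbf w_g$, so $\mathbb E_g\nabla F_k'(\mathbf w_g)=\nabla F(\mathbf w_g)$. Since $\nabla F_k'$ and $\nabla F$ are $\Gamma$-Lipschitz, (B.1) gives

$$
\|\mathbb E_g\nabla F_k'(\mathbf x_\ell)-\nabla F(\mathbf w_g)\|_{\rm rms}\le\Gamma\ell\lambda\sqrt\delta,\qquad
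\|\nabla F(\mathbf u_\ell)-\nabla F(\mathbf w_g)\|_{\rm rms}\le\Gamma\ell\lambda\sqrt\delta.\tag{B.2}
$$

Each sample is fresh and uniform, so averaging (3) yields $\mathbf u_{\ell+1}=\mathbf u_\ell-\lambda\mathbb E_g\nabla F_k'(\mathbf x_\ell)$. By (B.2), this differs from the gradient step $\mathbf u_\ell-\lambda\nabla F(\mathbf u_\ell)$ by at most $2\Gamma\ell\lambda^2\sqrt\delta$ in $\|\cdot\|_{\rm rms}$. A gradient step fixes $\mathbf w^*$, so Lemma 1 gives

$$
\|\mathbf u_{\ell+1}-\mathbf w^*\|_{\rm rms}\le(1-m\lambda)\|\mathbf u_\ell-\mathbf w^*\|_{\rm rms}+2\Gamma\ell\lambda^2\sqrt\delta .
$$

Iterating over $0\le\ell<L$ and using $0\le1-m\lambda\le1$, we obtain

$$
\|\mathbf u_L-\mathbf w^*\|_{\rm rms}\le q_gr_g+b_g,\qquad q_g\triangleq(1-m\lambda_g)^L,\quad b_g\triangleq\Gamma L(L-1)\lambda_g^2\sqrt\delta.\tag{B.3}
$$

*The variance.* Given $\mathbf w_g$, the model $\mathbf w_{g+1}$ is the average of $K_g$ independent copies of $\mathbf x_L$. Therefore

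$$
r_{g+1}^2=\|\mathbf u_L-\mathbf w^*\|_{\rm rms}^2+\frac{\|\mathbf x_L-\mathbf u_L\|_{\rm rms}^2}{K_g}\le(q_gr_g+b_g)^2+v_g,\qquad v_g\triangleq\frac{L^2\lambda_g^2\delta}{K_g}.\tag{B.4}
$$

Here we used (B.1) together with $\|\mathbf x_L-\mathbf u_L\|_{\rm rms}\le\|\mathbf x_L-\mathbf w_g\|_{\rm rms}$, which holds because the conditional mean minimizes the mean squared error.

*Induction.* By definition, $A_0=r_0$, $B_0=0$, $A_{g+1}^2=q_g^2A_g^2+v_g$ and $B_{g+1}=q_gB_g+b_g$. If $r_g\le A_g+B_g$, then (B.4) and the triangle inequality in $\mathbb R^2$ give

$$
r_{g+1}\le\sqrt{(q_gA_g+B_{g+1})^2+v_g}\le A_{g+1}+B_{g+1}.
$$

This proves the second inequality in (4). The first follows from the $\Gamma$-smoothness of $F$ and $\nabla F(\mathbf w^*)=\mathbf 0$. ■

## Appendix C: Proof of Corollary 1

*Parts (i) and (ii).* We have

$$(1-m\lambda_g)^L\le e^{-\beta a/(1+ag)}\le\Big(1+\frac a{1+ag}\Big)^{-\beta}=\Big(\frac{\lambda_{g+1}}{\lambda_g}\Big)^\beta .$$

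The product of these bounds telescopes. Since $\lambda_{g+1}\le\lambda_g\le(1+a)\lambda_{g+1}$, for every $0\le\theta\le\beta$ and $g<G$ we get

$$
P_{0,G}\le(1+aG)^{-\theta},\qquad P_{g+1,G}\le\big((1+a)\lambda_G/\lambda_g\big)^\theta.\tag{C.1}
$$

For (i), insert (C.1) with $\theta=1$ into (4) and use $(A_G+B_G)^2\le2A_G^2+2B_G^2$. For (ii), take $\theta=\gamma/2$. The series $\sum_g\lambda_g^{2-\gamma}$ and $\sum_g\lambda_g^{2-\gamma/2}$ converge, so $A_G$ and $B_G$ are both $\mathcal O(G^{-\gamma/2})$.

*Part (iii).* Let $S\triangleq\sum_{g\ge0}\lambda_g^2<\infty$. By Theorem 1, for all $g$,

$$r_g\le R\triangleq\sqrt{\varepsilon_0+L^2\delta S}+\Gamma L^2\sqrt\delta\,S.$$

Convexity and the Cauchy–Schwarz inequality then give $\Delta_g\le R\|\nabla F(\mathbf w_g)\|_{\rm rms}$. Assumption 3, (B.1) and (B.2) give, respectively,

$$
\|\nabla F(\mathbf w_g)\|_{\rm rms}\le\sqrt\delta,\qquad\|\mathbf w_{g+1}-\mathbf w_g\|_{\rm rms}\le L\lambda_g\sqrt\delta,
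$$
$$
\|\mathbb E_g\mathbf w_{g+1}-\mathbf w_g+L\lambda_g\nabla F(\mathbf w_g)\|_{\rm rms}\le\tfrac12\Gamma L^2\lambda_g^2\sqrt\delta .
$$

Inserting these estimates into the smoothness inequality for $F$ at $\mathbf w_g$, we obtain

$$
\Delta_{g+1}\le\Delta_g-L\lambda_g\Delta_g^2/R^2+\Gamma L^2\delta\lambda_g^2.\tag{C.2}
$$

Fix $s<G$, and put $Z_g\triangleq\Delta_g-\Gamma L^2\delta\sum_{i=s}^{g-1}\lambda_i^2$ for $s\le g\le G$. By (C.2), $Z_g-Z_{g+1}\ge L\lambda_g\Delta_g^2/R^2\ge0$.

If $Z_G>0$, then $\Delta_g\ge Z_g\ge Z_{g+1}>0$ for $s\le g<G$, and so $1/Z_{g+1}-1/Z_g\ge L\lambda_g/R^2$. Summing over $g$ yields

$$
\Delta_G\le\frac{R^2}{L\sum_{g=s}^{G-1}\lambda_g}+\Gamma L^2\delta\sum_{g=s}^{G-1}\lambda_g^2.\tag{C.3}
$$

If $Z_G\le0$, then (C.3) is immediate. For $G\ge2$, choose $s=\lfloor\sqrt G\rfloor$. The first sum in (C.3) is asymptotic to $\frac{\lambda_0}{2a}\ln G$, and the second is $\mathcal O(G^{-1/2})$. ■

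## Appendix D: Proof of Proposition 2

The factors of the product in (1) are $1-ca/(1+ai)$. They are positive, since $ca\le4\mu\Gamma/(\mu+\Gamma)^2<1$. Their logarithms are $-c/i+\mathcal O(i^{-2})$, so the product is $\Theta(G^{-c})$.

*Part (i).* Take $2n\ge K$ UEs of weight $p=1/(2n)$, with $n$ so large that $\mu(1+2p)\le\Gamma$. Let $F_k(w)=\frac\mu2(w-z_k)^2$, where $z_k=1$ for half of the UEs and $z_k=-1$ for the rest. Then $\mu(1+p)\le\Gamma$ and $\lambda_0\mu(1+p)\le1$, so Assumptions 1–3 hold. Also, $F(w)-F(w^*)=\mu w^2/2$.

Solving the linear recursion (3) gives

$$
w^k_{g,L}=(1-\alpha_g)w_g+\alpha_gz_k,\qquad\alpha_g\triangleq\frac{1-(1-\lambda_g\mu(1+p))^L}{1+p}\sim\frac\beta g .
$$

Hence $\mathbb E\{w_{g+1}^2\}=(1-\alpha_g)^2\mathbb E\{w_g^2\}+\alpha_g^2/K$, with $0<\alpha_g<1$. Keeping only the contributions of rounds $g\ge G/2$,

$$
\mathbb E\{w_G^2\}\ge\frac1K\prod_{G/2\le i<G}(1-\alpha_i)^2\sum_{G/2\le g<G}\alpha_g^2 .
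$$

The product tends to $4^{-\beta}$, and the sum is asymptotic to $\beta^2/G$. This proves (8).

The right side of (1) is at most $\mathcal O(G^{-2})+C\varepsilon_0G^{-c}$, with $C$ independent of $w_0$. In each of the three listed cases, this is eventually smaller than the right side of (8).

*Part (ii).* Since $c<2\beta$ and $c<1$, we can choose $\gamma$ with $c<\gamma<\min\{1,2\beta\}$. Corollary 1(ii) with $m=\mu$ gives $\Delta_G=\mathcal O(G^{-\gamma})$. The right side of (1) is at least a positive multiple of $\varepsilon_0G^{-c}$, so it eventually exceeds $\Delta_G$. ■

## Appendix E: Proof of Proposition 3

*Part (i).* Here $\lambda_g=1/(g+2)$, so $\Lambda\triangleq\sum_{g<G}\lambda_g$ lies in $[\frac12,\ln(G+1)]$. Take one UE with $F(w)=hw^2/2$, where $h=1/(2\Lambda)\le1$, and let $w_0=1$. The assumptions hold with $\Gamma=2$ and $\delta=1$. We have

$$w_G=\prod_{g<G}(1-h\lambda_g)\ge1-h\Lambda=\tfrac12,\qquad\text{so}\qquad\Delta_G\ge\frac h8\ge\frac1{16\ln(G+1)} .$$

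The right side of (1) equals $(G+2)^{-2}+\prod_{i<G}\big(1-\frac4{3(i+2)}\big)$. Each of the two terms is at most $1/(G+1)$.

*Part (ii).* Take $2K$ UEs of weight $p=1/(2K)$. Half have loss $\frac12(w-1)^2$, and half have loss $(w+\frac12)^2$. Then $F(w)=\frac34w^2+\frac38$, and we start at $w_0=w^*=0$.

Since $\lambda_0(2+p)\le1$, all iterates lie in $[-1,1]$. There the modified gradients have absolute value at most $4$, so the assumptions hold with $\Gamma=4$ and $\delta=16$.

After two local updates, the two types of UE hold

$$2\lambda_0-(1+p)\lambda_0^2\qquad\text{and}\qquad-2\lambda_0+(2+p)\lambda_0^2 .$$

Thus $\mathbb E\{w_1\}=\lambda_0^2/2$, and Jensen's inequality gives $\Delta_1\ge3\lambda_0^4/16$. Since $\varepsilon_0=0$, the right side of (1) is at most $\Gamma L^2\lambda_0^2\delta/(2K)=128\lambda_0^2/K$. For $\lambda_0=\frac25=2/(\mu+\Gamma)$, this last quantity is also the bound asserted in [1, Corollary 1]. ■
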